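# On the reformulation of continuous functions of $d$ variables as separable programs with $d+2$ variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which multivariate objectives can be written exactly as separable programs over a fixed polyhedron. We prove that every continuous function on $[0,1]^d$ is represented by a continuous knapsack problem with $d+2$ items, one equality constraint and continuous univariate costs. The original variables are recovered by a fixed linear map. This is a superposition theorem of Kolmogorov type with linear inner functions and a minimization over one scalar. For $d\ge2$ the count is optimal: $(x_1^2+\dots+x_d^2)^3$ needs $d+2$ lower semicontinuous univariate terms, even if any bounded mixed-integer linear structure is free of charge. We then determine the trade-off between variables and linear pieces. Take a fixed bounded domain in equality form with $d+k$ variables in total, where $d,k\ge2$. For the best such domain, approximating all 1-Lipschitz functions within $\epsilon$ takes $\epsilon^{-\Theta(d+d^2/k^2)}$ pieces. We also show that transportation problems with two origins represent every continuous function on a simplex of demands. The costs are in general irregular, and we make no claim of practical efficiency.

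## 1 Introduction

The object of this article is the separable program

$$\min\Big\{\sum_{j=1}^N g_j(z_j): z\in Z\Big\},\qquad Z=\{z\in\mathbb R^N: Az=b,\ \underline z\le z\le\overline z\},\tag{1}$$

with finite bounds and possibly non-convex costs $g_j$. Contardo and Ngueveu (2025) solve such programs, with or without integer variables, through a sequence of mixed-integer linear programs (MILPs). They refine piecewise linear minorants of the costs and never modify the domain, so that each MILP yields both a dual bound and a feasible solution.

Their article leaves open how to treat non-separable objectives and nonlinear constraints, and it anticipates that the latter will make the domain change between iterations. It also identifies the number of nonlinear terms as a limit on scalability. This raises three questions. Which objectives can be put in the form (1)? How many terms does that take? How many linear pieces do those terms need?

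Given costs $g_j$ and an affine map $L:\mathbb R^N\to\mathbb R^d$, define the value function

$$V(x)=\min\Big\{\sum_j g_j(z_j): z\in Z,\ Lz=x\Big\}.\tag{2}$$

We say that the program *represents* $f$ if $V=f$ on $[0,1]^d$. Because the identity holds at every $x$, a representation can replace $f$ in the objective of any larger minimization problem.

Our main result (Theorem 1) is that every continuous function has a representation on one fixed knapsack domain. With $Q=64(d+1)$, it can be written as

$$f(x)=\min_{0\le t\le Q^{-d}}\Big[g_0(t)+\sum_{j=1}^d g_j(x_j+Q^jt)+g\Big(t+\sum_{j=1}^d(x_j+Q^jt)\Big)\Big],\tag{3}$$

where all $d+2$ univariate functions are continuous. Theorem 2 shows that, for $d\ge2$, no bounded mixed-integer linear model with $d+1$ lower semicontinuous univariate terms represents the polynomial $|x|^6$.

Theorem 3 answers the third question for 1-Lipschitz functions. If the domain has $d+k$ variables and is independent of the tolerance $\epsilon$, with $d,k\ge2$, the best exponent of $1/\epsilon$ in the number of pieces is $d+d^2/k^2$, up to absolute constant factors. A grid in the original space has exponent $d$. Thus two additional variables give exactness, while about $\sqrt d$ are necessary and sufficient for an exponent of the same order as that of a grid.

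Section 2 reviews earlier work and Section 3 presents our tools. Section 4 gives the reformulation and proves its minimality. Section 5 contains applications, and Section 6 counts linear pieces. Sections 7 and 8 discuss limitations and open questions.

## 2 Related works

Univariate piecewise linear relaxations with the fewest pieces can be computed efficiently (Codsi et al., 2021). Multivariate functions are usually relaxed on subdivisions of their domain (Geißler et al., 2012; Burlacu et al., 2020), and minimizing the number of cells is much less well understood (Duguet et al., 2026). Factorable programming (McCormick, 1976) reduces many functions to univariate ones, but it introduces nonlinear constraints.

Separable bounds in the original variables have also been studied. Zha et al. (2026) propagate them through factorable expressions. Strulovici and Weber (2010) construct a separable majorant that touches a continuous function at one prescribed point. Theorem 1 can be read as a separable majorant in a lifted space whose contact set projects onto the whole cube.

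The closest representation result is that of Kolmogorov (1957), who writes every continuous function as $\sum_{q=0}^{2d}g_q(\sum_p\psi_{pq}(x_p))$. For $d\ge2$ and fixed continuous inner functions, $2d+1$ terms are necessary (Sternfeld, 1985). Fixed continuously differentiable inner functions, in particular linear ones, do not suffice (Vitushkin and Henkin, 1967). Kolmogorov's formula therefore does not give a polyhedral domain. Formula (3) avoids both obstructions by allowing one scalar minimization.

Storing a point of the cube in a Cantor set is a known device. Schmidt-Hieber (2021) does so with a discontinuous inner function. In our construction the minimization selects the encoding, and all inner maps are linear. Our result on transportation is similar in spirit to the universality of three-way transportation polytopes (De Loera and Onn, 2006), where the expressive power lies in the constraints.

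We borrow three other ideas. Nested intervals for lacunary sequences are classical; see Katznelson (2001). Conjugate potentials and the exchange of coordinates between optimal points come from multi-marginal optimal transport (Gangbo and Święch, 1998). The counting of sign patterns follows Warren (1968) and Goldberg and Jerrum (1995).

## 3 Lacunary tests in a nutshell

We write $\|y\|$ for the distance from $y\in\mathbb R$ to the nearest integer and $|\cdot|$ for the Euclidean norm. The symbol $[j=l]$ is $1$ if $j=l$ and $0$ otherwise.

A *test* of frequency $\lambda$ on a variable $y$ asks that $\|\lambda y\|$ be small. A single scalar can satisfy infinitely many tests if their frequencies grow quickly.

**Proposition 1.** *Let $0<\eta\le1/2$, $\lambda_0>0$ and $\lambda_{\nu+1}\ge\lambda_\nu/\eta$ for all $\nu\ge0$. For any reals $\theta_\nu$, every closed interval of length at least $2/\lambda_0$ contains a point $t$ with $\|\lambda_\nu t+\theta_\nu\|\le\eta$ for all $\nu$.*

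*Proof.* An interval of length $2/\lambda_\nu$ contains a closed interval of length $2\eta/\lambda_\nu\ge2/\lambda_{\nu+1}$ on which condition $\nu$ holds. Take the intersection of these nested intervals. □

Tests on separate variables can also make each variable readable from their sum. Throughout, $B\ge2$ is an integer and $\mu_i=B^i/4$.

**Proposition 2.** *(a) Let $y,y'\in\mathbb R^n$, let $R,\mu\in\mathbb R$, and fix an index $l$. Put $\lambda_j=R-\mu[j=l]$. If $\|\lambda_jy_j\|\le2\eta$ and $\|\lambda_jy_j'\|\le2\eta$ for all $j$, then*

$$\|\mu(y_l-y_l')\|\le\Big\|R\sum_j(y_j-y_j')\Big\|+4n\eta.$$

*(b) If $|\Delta|\le2$ and $\|\mu_i\Delta\|\le1/(2B)$ for $0\le i<m$, then $|\Delta|\le2B^{-m}$.*

*Proof.* Part (a) follows from the triangle inequality and the identity

$$\mu(y_l-y_l')=R\sum_j(y_j-y_j')-\sum_j\lambda_j(y_j-y_j').$$

For (b), we have $|\mu_0\Delta|\le1/2$. If $i<m$ and $|\mu_i\Delta|\le1/2$, then $|\mu_i\Delta|=\|\mu_i\Delta\|\le1/(2B)$, so $|\mu_{i+1}\Delta|\le1/2$. By induction, $|\mu_m\Delta|\le1/2$. □

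We now convert tests into costs. Let $\Omega$ be a polytope, and let $v$ and finitely many $y_j$ be linear functions on it. For each $j$ and each *level* $i\ge0$, let $\Lambda_{j,i}$ be a nonempty finite set of positive frequencies.

A point $u\in\Omega$ *passes level $i$* if $\|\lambda y_j(u)\|\le2\eta$ for all $j$ and all $\lambda\in\Lambda_{j,i}$. It is *aligned* if these inequalities hold at every level with $\eta$ in place of $2\eta$. We need the following decoding property.

**(D)** For every $m\ge0$, if $v(u)=v(u')$ and both points pass all levels $i<m$, then $|u-u'|_\infty\le2B^{-m}$.

**Proposition 3.** *Assume (D). For every continuous $F:\Omega\to\mathbb R$ there are continuous univariate functions $p_j$ and $g$ such that*

$$\sum_jp_j(y_j(u))+g(v(u))\ge F(u)\qquad(u\in\Omega),$$

*with equality at every aligned point. Suppose also that $F$ is Lipschitz and that the frequencies of level $i$ are $O(B^{i/\beta})$, where $0<\beta\le1$. Then $p_j$ and $g$ are $\beta$-Hölder, with a constant that depends on $F$ only through its Lipschitz constant.*

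*Proof.* Let $w_i$ be the maximum of $|F(u)-F(u')|$ over $|u-u'|_\infty\le2B^{-i}$. Then $w_i\to0$. Define

$$\psi(y)=\min\{1,\max\{0,\|y\|/\eta-1\}\},\qquad p_j(y)=\sup_{i\ge0}\ \max_{\lambda\in\Lambda_{j,i}}w_i\,\psi(\lambda y),$$

$$g(s)=\max\Big\{F(u)-\sum_jp_j(y_j(u)):u\in\Omega,\ v(u)=s\Big\}.$$

Each $p_j$ is a uniform limit of continuous functions. By the error bound of Hoffman (1952), the nonempty slices $\{u\in\Omega:v(u)=s\}$ are Lipschitz in $s$ for the Hausdorff distance. Hence $g$ is continuous on $v(\Omega)$. The stated inequality holds by the definition of $g$.

Let $u$ be aligned, so that all $p_j(y_j(u))$ vanish, and let $v(u')=v(u)$. If $u'$ passes every level, then $u'=u$ by (D). Otherwise, let $m$ be the first level that $u'$ fails. The failed test and (D) give

$$\sum_jp_j(y_j(u'))\ge w_m\ge F(u')-F(u).$$

Therefore $g(v(u))=F(u)$, which is the required equality.

If $F$ is Lipschitz, then $w_i=O(B^{-i})$. For $\lambda\in\Lambda_{j,i}$ we obtain

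$$w_i|\psi(\lambda y)-\psi(\lambda y')|\le w_i\big(\lambda|y-y'|/\eta\big)^\beta=O(|y-y'|^\beta),$$

uniformly in $i$. Thus each $p_j$ is $\beta$-Hölder. So is $g$, by the Lipschitz dependence of the slices. □

## 4 The proposed reformulation

### 4.1 High-level description

Put $n=d+1$, $Q=32nB$ and $\eta=4/Q$. We use the knapsack domain and the linear map

$$Z=\Big\{(z_0,\dots,z_{d+1})\in[0,2]^{n}\times[0,2n]:\sum_{j=0}^{d+1}z_j=2n\Big\},\qquad (Lz)_j=z_j-Q^jz_0\quad(1\le j\le d).\tag{4}$$

Once $x=Lz$ is fixed, only $t=z_0$ remains free. The first $d+1$ items move with $t$ at very different speeds, so one value of $t$ can satisfy the tests of all of them. The tests make the sum of these items determine each of them. The last item therefore determines $x$, and its cost can be set to $f(x)$. The other costs penalize failed tests.

### 4.2 Exactness of the reformulation

We may assume that $f$ is defined on $\mathbb R^d$, by composing it with the projection onto the cube. This preserves continuity and Lipschitz constants.

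**Theorem 1.** *Let $d\ge1$, and let $Z$ and $L$ be as in (4). For every continuous $f:\mathbb R^d\to\mathbb R$ there are continuous costs $g_0,\dots,g_{d+1}$ such that:*

1. *$\sum_jg_j(z_j)\ge f(Lz)$ for all $z\in Z$;*
2. *for every $x\in[0,1]^d$, equality holds at some $z\in Z$ with $Lz=x$ and $z_0\le Q^{-d}$.*

*In particular, the program represents $f$. If $f$ is 1-Lipschitz, the costs are Hölder with exponent $\log B/(n^2\log Q)$ and a constant depending only on $d$ and $B$.*

*Proof.* Let $\Omega=[0,2]^n$, with coordinates $u=(z_0,\dots,z_d)$. Take $y_j(u)=u_j$ and $v(u)=\sum_ju_j$. Since $L$ does not involve $z_{d+1}$, we can set $F(u)=f(Lu)$. For $i\ge0$ and $0\le j,l<n$, define

$$R_{i,l}=Q^{n^2i+nl+n+1},\qquad\Lambda_{j,i}=\{R_{i,l}-\mu_i[j=l]:0\le l<n\}.\tag{5}$$

*Property (D).* Suppose that $u$ and $u'$ have the same sum and pass all levels $i<m$. Proposition 2(a) gives $\|\mu_i(u_l-u_l')\|\le4n\eta=1/(2B)$ for all $l$ and all $i<m$. Proposition 2(b) then gives (D).

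*Aligned lifts.* Fix $x\in[0,1]^d$ and put $x_0=0$. For $t\in[0,Q^{-d}]$, the point with coordinates $u_j=x_j+Q^jt$ lies in $\Omega$ and satisfies $Lu=x$.

Number the test $(i,l,j)$ by $\nu=n^2i+nl+j$. This is a bijection onto the nonnegative integers. As a condition on $t$, test $\nu$ has frequency $\lambda_\nu=Q^j(R_{i,l}-\mu_i[j=l])$. Since $\mu_i\le R_{i,l}/2$,

$$\tfrac12Q^{\nu+n+1}\le\lambda_\nu\le2Q^{\nu+n+1}.\tag{6}$$

Hence $\lambda_{\nu+1}/\lambda_\nu\ge Q/4=1/\eta$ and $2/\lambda_0\le Q^{-d}$. Proposition 1 provides a value of $t$ for which $u$ is aligned.

*Costs.* Apply Proposition 3. Set $g_j=p_j$ for $j\le d$ and $g_{d+1}(s)=g(2n-s)$. The frequencies of level $i$ are $O(Q^{n^2i})$, which gives the Hölder exponent. □

Formula (3) is the case $B=2$.

### 4.3 Minimality of the reformulation

A *ridge function* has the form $x\mapsto g(a\cdot x)$. We will show that a representation of $|x|^6$ with $d+1$ terms makes either this function or its convex conjugate locally a short sum of ridge functions. We first exclude both possibilities.

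**Proposition 4.** *Let $d\ge2$ and $\alpha\in\{3,3/5\}$. On no open ball is $|x|^{2\alpha}$ the sum of an affine function and at most $d+1$ bounded measurable ridge functions.*

*Proof.* Suppose that it is, on a ball that we may take to avoid the origin. Cubic forms make up a space of dimension $\binom{d+2}{3}>d+1$. Hence some nonzero cubic form $q$ vanishes at all the ridge directions. The operator $q(\partial)$ annihilates each ridge function and the affine function, in the sense of distributions. On the ball, therefore,

$$0=q(\partial)|x|^{2\alpha}=2\alpha(\alpha-1)|x|^{2\alpha-6}\big(4(\alpha-2)q+|x|^2\nabla^2q\big),$$

where $\nabla^2$ is the Laplacian. The polynomial in parentheses vanishes identically. Since $\nabla^2q$ is linear, taking the Laplacian of that polynomial gives $(4\alpha+2d-4)\nabla^2q=0$. Thus $\nabla^2q=0$, and then $q=0$, a contradiction. □

The lower bound holds in a model more general than (2). It allows any number of additional bounded variables, continuous or integer, with linear costs and constraints.

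**Theorem 2.** *Let $d\ge2$. Let $P$ be a finite union of polytopes, let $\ell$ be affine, and let $g_1,\dots,g_N:\mathbb R\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. If*

$$|x|^6=\min_{z,w}\Big\{\ell(x,z,w)+\sum_{j=1}^Ng_j(z_j):(x,z,w)\in P\Big\}\qquad\text{for all }x\in[0,1]^d,$$

*then $N\ge d+2$.*

*Proof.* Write $f(x)=|x|^6$ and suppose that $N\le d+1$.

*Localization.* Let $\Gamma$ be the set of points of $P$ with $x\in[0,1]^d$ whose cost is at most $f(x)$, and hence equal to it. This set is compact and projects onto the cube.

For each face of each polytope, the points of its relative interior with $x\in(0,1)^d$ form a countable union of compact sets. By Baire's theorem, one of these compact sets $Y$ is such that the projection of $\Gamma\cap Y$ contains an open ball $U$. Let $H$ be the direction space of the corresponding face.

There is $\rho>0$ with the following property. If $p\in Y$, $h\in H$ and $|h|\le\rho$, then $p+h\in P$, and the $x$-part of $p+h$ lies in a fixed compact convex subset of $(0,1)^d$. On that subset $f$ is strongly convex, say with modulus $\kappa>0$. By splitting $Y$ into finitely many compact parts and applying Baire's theorem again, we may make its diameter as small as we wish without changing $\rho$ or $\kappa$.

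Let $h\in H$ have zero $z$-part, and let $\ell_0$ be the linear part of $\ell$. At a point of $\Gamma\cap Y$ we have $f(x+sh_x)\le f(x)+s\ell_0(h)$ for small $s$ of either sign. Strong convexity forces $h_x=0$, and then $\ell_0(h)=0$. Thus $x$ and $\ell$ are affine functions of $z$ on the face.

Let $H_z$ be the projection of $H$ onto the $z$-coordinates. Its dimension is at least $d$, because $U$ is open. As $N\le d+1$, either $\dim H_z=d$ or $H_z=\mathbb R^N$.

*Case 1: $\dim H_z=d$.* Here $z$ and $\ell$ are affine functions of $x$ on the face. On $U$, the function $f$ is then an affine function plus $N$ ridge functions. Each ridge function is bounded below by semicontinuity, and their sum is bounded, so each is bounded. This contradicts Proposition 4 with $\alpha=3$.

*Case 2: $H_z=\mathbb R^N$.* Choose $h^j\in H$ whose $z$-part is the $j$-th unit vector, and let $c_j$ be its $x$-part. On the face, $x=\bar x+\sum_jz_jc_j$ for a fixed $\bar x$.

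Take $p,p'\in\Gamma\cap Y$ and put $\tau=z_j'-z_j$. The points $p+\tau h^j$ and $p'-\tau h^j$ lie in $P$, since $Y$ has small diameter. Passing to these points exchanges the coordinates $z_j$ and $z_j'$, so the total cost of the pair is unchanged. Consequently,

$$f(x+\tau c_j)+f(x'-\tau c_j)\le f(x)+f(x').$$

With $y=\nabla f(x)$ and $y'=\nabla f(x')$, strong convexity yields

$$\kappa\,\tau^2|c_j|^2\le\tau\,c_j\cdot(y'-y).$$

For $c_j\ne0$, it follows that $z_j=\varphi_j(c_j\cdot y)$ on $\Gamma\cap Y$ for a Lipschitz function $\varphi_j$, which we extend to $\mathbb R$.

The convex conjugate $f^*$ is a positive multiple of $|y|^{6/5}$, and $x=\nabla f^*(y)$. On the open set $\nabla f(U)$ we therefore have

$$\nabla f^*(y)=\bar x+\sum_{j:\,c_j\ne0}\varphi_j(c_j\cdot y)\,c_j.$$

Integrating over a ball shows that $f^*$ is an affine function plus at most $d+1$ ridge functions. This contradicts Proposition 4 with $\alpha=3/5$. □

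### 4.4 Illustrative example

For $d=2$ and $B=2$ we have $Q=192$. Every continuous function on the unit square equals

$$\min_{0\le t\le1/36864}\big[g_0(t)+g_1(x_1+192t)+g_2(x_2+36864t)+g_3(6-x_1-x_2-37057t)\big]$$

for suitable continuous $g_0,\dots,g_3$. No bounded model with three univariate terms, in the sense of Theorem 2, represents $(x_1^2+x_2^2)^3$.

## 5 Applications

### 5.1 Non-separable objectives

Consider minimizing $\sum_ef_e(x_{S_e})$ over a nonempty bounded mixed-integer linear set $X$, where $f_e$ is continuous and depends on the variables indexed by $S_e$. After scaling, apply Theorem 1 to each $f_e$ and link the new variables to $x$ by linear equations. This gives an equivalent separable program with $\sum_e(|S_e|+2)$ nonlinear terms.

Replace these terms by piecewise linear minorants whose absolute errors add up to at most $\epsilon$. The optimal value $\mathrm{LB}$ of the resulting MILP is a dual bound. By part 1 of Theorem 1, its solution gives a point $x\in X$ with $\sum_ef_e(x_{S_e})\le\mathrm{LB}+\epsilon$. The domain of the separable program is the same for every $\epsilon$, as in the framework of Contardo and Ngueveu (2025).

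### 5.2 Nonlinear constraints

Closed nonlinear constraints can also be carried by the items of (4). No constraint qualification is needed.

**Proposition 5.** *Let $X\subseteq[0,1]^d$ be nonempty and compact, and let $f:X\to\mathbb R$ be continuous.*

*(a) There are compact sets $C_0,\dots,C_{d+1}\subset\mathbb R$ such that $X=\{Lz:z\in Z,\ z_j\in C_j\text{ for all }j\}$. Only $C_{d+1}$ depends on $X$.*

*(b) There are continuous costs on (4) whose minimum over $Z$ is $\min_Xf$, and whose set of minimizers is mapped by $L$ onto $\arg\min_Xf$.*

*Proof.* (a) The aligned points of $\Omega$ form a product $C_0\times\dots\times C_d$ of compact sets. Put

$$C_{d+1}=\{2n-v(u):u\text{ aligned},\ Lu\in X\}.$$

Every point of $X$ has an aligned lift, and by (D) an aligned point is determined by its sum. These two facts give the two inclusions.

(b) Extend $f$ continuously to $\mathbb R^d$ with values at least $\min_Xf$, and add $\operatorname{dist}(\cdot,X)$. The new function has the same minimum and the same minimizers as $f$ on $X$. Apply Theorem 1 to it. □

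### 5.3 Transportation problem

Let $\Sigma=\{x\in\mathbb R_+^{d+1}:x_0+\dots+x_d=1\}$. Consider two origins with supply $1$ each, destinations $0,\dots,d$ with demands $x_0,\dots,x_d$, and one further destination with demand $1$.

**Proposition 6.** *For every continuous $f:\Sigma\to\mathbb R$ there are continuous arc costs, independent of $x$, for which this transportation problem has optimal value $f(x)$ at every $x\in\Sigma$.*

*Proof.* Keep $n$, $Q$ and $\eta$ as in Section 4. Let $a_j$ and $a_j'$ be the flows from the two origins to destination $j\le d$. As $x$ varies, these flows range over

$$\Omega=\Big\{(a,a')\ge0:\sum_ja_j+\sum_ja_j'=1\Big\}.$$

Put $v=\sum_ja_j$ and $F(a,a')=f(a+a')$. The last destination receives $1-v$ from the first origin and $v$ from the second, so $v$ is itself the flow on an arc.

Use tests of the form (5), with $R_{i,l}=Q^{2(ni+l)+1}$ for the $a_j$ and $R_{i,l}=Q^{2(ni+l)+2}$ for the $a_j'$. The value of $v$ determines both $\sum_ja_j$ and $\sum_ja_j'$. Proposition 2, applied to each origin, gives (D).

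It remains to split each $x_j$ into aligned parts $a_j=t$ and $a_j'=x_j-t$, with $t\in[0,x_j]$. If $x_j=0$, take $t=0$. Otherwise, list the frequencies of both arcs in increasing order. Consecutive ratios are at least $Q/2=2/\eta$.

Tests with $\lambda x_j\le\eta$ hold on all of $[0,x_j]$. Let $\lambda$ be the first remaining frequency. Its test holds on a subinterval of length $\eta/\lambda$ at one end of $[0,x_j]$. Proposition 1 satisfies all later tests inside this subinterval. Proposition 3 now provides the costs, with zero cost on the one unused arc. □

With a single origin, the flows equal the demands and the optimal value is separable.

## 6 The number of linear pieces

A *piece* of a cost is an affine function on a closed subinterval of the range of its variable, possibly a single point. A piecewise linear cost takes the least value among the pieces containing its argument, and $+\infty$ if there are none. This convention includes discontinuous relaxations and bounded integer variables.

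Call an exponent $\gamma$ *achievable with $d+k$ variables* if there are a domain $Z$ as in (1) with $N\le d+k$, an affine map $L$ and a constant $C$ with the following property. For every 1-Lipschitz $f$ and every $\epsilon\in(0,1)$, some costs with at most $C\epsilon^{-\gamma}$ pieces each satisfy $|V-f|\le\epsilon$ on $[0,1]^d$.

The costs may depend on $f$ and $\epsilon$, whereas $Z$ and $L$ may not. All variables count, including slacks. Let $\gamma(d,k)$ be the infimum of the achievable exponents.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for all $d,k\ge2$,*

$$c_1\Big(d+\frac{d^2}{k^2}\Big)\le\gamma(d,k)\le c_2\Big(d+\frac{d^2}{k^2}\Big).$$

*The upper bound is achieved by minorants of the costs of one exact representation of $f$.*

The proof occupies the next three subsections.

### 6.1 Upper bound

A $\beta$-Hölder cost has a piecewise constant minorant with error $\epsilon/N$ and $O(\epsilon^{-1/\beta})$ pieces. Theorem 1 with $B=32n$, so that $Q=B^2$, therefore gives $\gamma(d,k)\le2(d+1)^2$. This suffices when $k\le5$ or $d\le3$.

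In the remaining cases, we split the variables into groups and add the sums of the groups. Put

$$r=\min\{\lfloor k/3\rfloor,\lfloor\sqrt d\rfloor\},\qquad n=\lceil d/r\rceil+1,\qquad T=n^2+rn,$$

$$B=32(n+r),\qquad Q=B^2,\qquad\eta=4/Q.$$

The variables are $u_{h,j}\in[0,2]$ for $0\le h<r$ and $0\le j<n$, the sums $v_h=\sum_ju_{h,j}$, and $v=\sum_hv_h$. Their number is $rn+r+1\le d+3r\le d+k$. The map $L$ consists of $d$ of the $r(n-1)$ forms $u_{h,j}-Q^ju_{h,0}$ with $j\ge1$.

We apply Proposition 3 on $\Omega=[0,2]^{rn}$. For $0\le l<n$ and $0\le s<r$, let

$$R_{i,l}=Q^{Ti+nl+n+1},\qquad R'_{i,s,l}=Q^{Ti+n^2+ns+l+2}.$$

At level $i$, test $u_{h,j}$ at the frequencies $R_{i,l}-\mu_i[j=l]$. Test $v_h$ at the frequencies $R'_{i,s,l}-R_{i,l}[h=s]$.

*Property (D).* Suppose that two points have the same $v$ and pass level $i$. Apply Proposition 2(a) first within group $s$ and then to the sums of the groups. This gives

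$$\|\mu_i(u_{s,l}-u'_{s,l})\|\le\|R_{i,l}(v_s-v_s')\|+4n\eta\le4(r+n)\eta=\frac1{2B}.$$

Proposition 2(b) yields (D).

*Aligned lifts.* In group $h$, put $u_{h,j}=x_{h,j}+Q^jt_h$ with $t_h\in[0,Q^{1-n}]$. Here $x_{h,j}$ is the corresponding coordinate of $x$, or $0$ if there is none. Then $v_h$ has slope $1+Q+\dots+Q^{n-1}\in[Q^{n-1},2Q^{n-1}]$ in $t_h$.

Number the tests on $u_{h,j}$ by $\nu=Ti+nl+j$, and those on $v_h$ by $\nu=Ti+n^2+ns+l$. Each nonnegative integer occurs once. Since $\mu_i\le R_{i,l}/2$ and $R_{i,l}\le R'_{i,s,l}/2$, the frequencies in $t_h$ satisfy (6). Proposition 1 aligns each group separately.

The frequencies of level $i$ are $O(B^{2Ti})$. Proposition 3 thus gives an exact representation with Hölder exponent $1/(2T)$, uniformly over 1-Lipschitz functions. Finally, $n\le3d/r$ and $r\ge\min\{k/6,\sqrt d/2\}$, so that

$$\gamma(d,k)\le2T=O(d+d^2/k^2).$$

### 6.2 A lower bound for any number of variables

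Fix $Z$ and $L$. Suppose that $K$ pieces per cost suffice for all 1-Lipschitz functions at tolerance $\epsilon$. From here on, implicit constants and the varying positive constant $c$ may depend on $d$, $k$, $Z$ and $L$, but not on $\epsilon$ or $K$.

Take a grid of spacing $3\epsilon$ in the cube, with $G=\Theta(\epsilon^{-d})$ points. For a nonempty subset $S$ of the grid, approximate $f=\operatorname{dist}(\cdot,S)$. A grid point $a$ then satisfies $V(a)\le\epsilon$ exactly when $a\in S$. These conditions therefore realize at least $2^G-1$ patterns.

The endpoints, slopes and intercepts of the pieces are $4NK$ real parameters. The condition $V(a)\le\epsilon$ is a disjunction over the $K^N$ choices of one piece per cost. By quantifier elimination, each disjunct is decided by the signs of a bounded number of polynomials of bounded degree in the parameters.

We use the following form of Warren's bound: $s\ge p$ polynomials of degree at most $\delta$ in $p$ variables have at most $(8\mathrm e\delta s/p)^p$ sign patterns (Goldberg and Jerrum, 1995). It gives $G=O(K\log(GK))$. Hence $\gamma(d,k)\ge d$.

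If $k>d/16$, then $d^2/k^2<256$, and this already proves the lower bound of Theorem 3.

### 6.3 A lower bound for few additional variables

Assume now that $2\le k\le d/16$ and $\epsilon\le1/6$. We construct a function with many separated zeros. If there are too few pieces, solutions near two different zeros can exchange about half of their coordinates, and this leads to a contradiction.

*Coordinates.* Let $H=\{z:Az=b\}$. Since $V$ is finite on the cube, $L$ maps $H$ onto $\mathbb R^d$. Thus $\dim H=d+e$ with $0\le e\le k$.

Call a set $I$ of $e$ indices *basic* if $(Lz,z_I)$ are affine coordinates on $H$. For each basic $I$, fix a set $D$ of $d$ other indices such that $(z_D,z_I)$ are also affine coordinates. Let $E$ be the set of remaining indices, so that $|E|\le k$. On $H$,

$$Lz=Mz_D+M'z_I+\text{const},\qquad z_E=Wz_D+W'z_I+\text{const},$$

where $M$ is invertible. Subscripts on matrices will select columns.

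Put $m=\lfloor d/(4k)\rfloor$. Choose disjoint sets $D_1,\dots,D_m\subseteq D$ successively, so that $D_l$ indexes a maximal independent set among the columns of $W$ not yet chosen. Each has at most $k$ elements, so at least $3d/4$ indices are left over. Let $J_0$ consist of $\lceil d/2\rceil$ of them.

For each $l$, the columns indexed by $J_0$ lie in the span of those indexed by $D_l$. Write $W_{J_0}=W_{D_l}G_l$. With the pair $(I,l)$ we associate

$$J=J_0\cup D_l,\qquad\sigma(z)=z_{D_l}+G_lz_{J_0},$$

$$U_1=\operatorname{range}M_J,\qquad U_2=\operatorname{range}M_{D\setminus J}+\operatorname{range}M'.$$

We call $\sigma(z)$ the *signature* of $z$. It determines $W_Jz_J$. Both $U_1$ and $U_2$ have dimension at most $\lceil d/2\rceil+k\le3d/4$.

*The function.* Choose a maximal set $S\subset[1/3,2/3]^d$ such that the difference of any two distinct points is at distance more than $9\epsilon$ from each of these finitely many subspaces. The $9\epsilon$-neighborhood of a translate of such a subspace meets the cube in volume $O(\epsilon^{d/4})$. By maximality,

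$$|S|\ge c\,\epsilon^{-d/4}.$$

Let $f=\operatorname{dist}(\cdot,S)$, and take costs with at most $K$ pieces each such that $|V-f|\le\epsilon$. Say that $z\in Z$ *serves* $a\in S$ if $|Lz-a|\le\epsilon$ and the cost of $z$ is at most $2\epsilon$.

*Each zero has many signatures.* Fix $a\in S$. For $|x-a|\le\epsilon$ we have $V(x)\le2\epsilon$. Once the pieces are chosen, (2) is a linear program, so the minimum is attained at a vertex. At this vertex, the coordinates in some basic set $I$ are endpoints of pieces.

There are $O(K^k)$ possibilities for $(I,z_I)$. For one of them, the vectors $z_D$ of the points serving $a$ form a compact set of volume at least $c\,\epsilon^dK^{-k}$ and diameter $O(\epsilon)$.

By Fubini's theorem, we can fix the coordinates outside $D_1\cup\dots\cup D_m$ so that the resulting slice has volume at least $c\,\epsilon^{\sum_l|D_l|}K^{-k}$. This slice is contained in the product of its projections onto the spaces $\mathbb R^{D_l}$. For some $l$, the projection therefore has volume at least

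$$c\,\epsilon^{|D_l|}K^{-k/m}\ge c\,\epsilon^kK^{-k/m}.$$

Here $\mathbb R^0$ has volume $1$. The vector $z_{J_0}$ is constant on the slice. Hence the signatures of the points serving $a$ include a translate of this projection.

A fixed fraction of the points of $S$ lead to the same pair $(I,l)$, and all signatures lie in a fixed bounded set. Consequently, a single signature is shared by points serving at least

$$c\,\epsilon^{k-d/4}K^{-k/m}\tag{7}$$

different elements of $S$.

*A signature serves boundedly many zeros.* Let $z$ and $z'$ have the same signature and serve distinct points $a$ and $a'$. Put $\tau=z_J'-z_J$. We claim that $|M_J\tau|>1/6$.

Suppose otherwise, and exchange the $J$-coordinates of $z$ and $z'$. Since $W_J\tau=0$, the resulting points $y$ and $y'$ lie in $Z$. Their images $Ly=Lz+M_J\tau$ and $Ly'=Lz'-M_J\tau$ lie in the cube.

The costs of $y$ and $y'$ add up to at most $4\epsilon$, and the cost of $y'$ is at least $V(Ly')\ge-\epsilon$. Hence $f(Ly)\le6\epsilon$. Some $a''\in S$ therefore satisfies

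$$|a+M_J\tau-a''|\le7\epsilon.$$

Since $M_J\tau\in U_1$, the choice of $S$ forces $a''=a$, and so $|M_J\tau|\le7\epsilon$. On the other hand, $Lz'-Lz-M_J\tau\in U_2$. It follows that $\operatorname{dist}(a'-a,U_2)\le9\epsilon$, which contradicts the choice of $S$. This proves the claim.

As $Z$ is bounded, the claim implies that (7) is $O(1)$. Therefore $K\ge c\,\epsilon^{-(d/4-k)m/k}$. Since $d/4-k\ge3d/16$ and $m\ge d/(8k)$, we obtain

$$\gamma(d,k)\ge\frac{3d^2}{128k^2}.$$

Together with Sections 6.1 and 6.2, this proves Theorem 3. □

## 7 Some limitations of the results

First, our costs oscillate at infinitely many scales. They need not be piecewise differentiable or have finitely many changes in concavity, as Contardo and Ngueveu (2025) assume. The bounding scheme on a fixed domain carries over, but we do not claim that their particular refinement routine does. Theorem 3 shows that, for $d\ge2$, no reformulation of the form (1) on a fixed domain can give all 1-Lipschitz objectives the $O(\epsilon^{-1/2})$ pieces of smooth univariate costs.

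Second, the map $L$ has coefficients as large as $Q^d$, and the tests distinguish very close values. The construction presupposes exact arithmetic. We do not claim that the costs can be evaluated efficiently.

Third, the lower bound of Theorem 3 concerns the whole Lipschitz class. It counts all variables and keeps the domain independent of $\epsilon$. It does not cover models whose domain changes with the tolerance.

## 8 Concluding remarks

With arbitrary continuous costs, separable programming over a polyhedron expresses every continuous objective on a cube. One knapsack constraint and two additional variables suffice, and for $d\ge2$ the resulting number of nonlinear terms cannot be reduced. On a fixed domain, few additional variables force many linear pieces, with an exponent of order $d+d^2/k^2$ for Lipschitz objectives.

Three questions remain. We do not know the exact value of $\gamma(d,k)$, even for $k=2$. We do not know whether $d+2$ variables suffice with integer coefficients bounded by a polynomial in $d$. Finally, it would be useful to characterize the pairs $(Z,L)$ that represent every continuous function, a class that includes the knapsack and transportation models above.
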